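# Existence and uniqueness of the motion of analytic Lagrangian systems with independent bilateral and unilateral constraints, impacts and small Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrangian systems; unilateral constraint; bilateral constraint; Coulomb friction; Cauchy problem; reverse chatter; bounded variation.

**Abstract**

We study the Cauchy problem for Lagrangian systems with any number of bilateral and unilateral contacts, Newton impacts, and planar or spatial Coulomb friction with stick and slip. We assume that the data are analytic, that the normal and tangential directions of the closed contacts are linearly independent, and that the restitution coefficients are less than one. We prove that each admissible initial state generates exactly one maximal motion with velocity of locally bounded variation, provided the friction coefficients lie below a positive bound. The bound is small, but depends only on the size and condition number of the Delassus matrix and on the restitution coefficients. It does not depend on the loads, and no restriction is placed on the accumulation of impacts or of stick-slip transitions. The main tool is a total variation estimate for the contact forces. Examples show that the bound must vanish as the restitution tends to one, and that the independence assumption cannot be dropped.

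## 1 Introduction

A mechanical system with frictional contacts raises two questions of well-posedness. The *contact problem* asks whether the state at one instant determines the acceleration and the contact forces. The *Cauchy problem* asks whether it determines the future motion.

Conditions for the first question are given in [13, 16, 17, 21]. Blumentals, Brogliato and Bertails-Descoubes [6] treat sliding friction at mixed bilateral and unilateral constraints as a perturbation. They obtain unique solvability below a friction bound that is read from the Delassus matrix. They also point to a link between the two questions in the frictionless case [6, Remark 1], but leave the Cauchy problem aside. Our purpose is to decide whether a bound of this kind makes the *motion* well defined.

Without friction, uniqueness can fail for $C^\infty$ data [7, 22], and Ballard [2] proved well-posedness for analytic data and independent constraints. With friction, his result was carried over to one particle and to collections of particles [3, 8]; see the survey [4]. Dance showed that the power series used in the spatial case may diverge [9], and repaired the argument for a particle [10]. Existence results for one unilateral contact are given in [18, 23]. Uniqueness among solutions that are smooth to the right of each instant is studied in [24]. That class excludes *reverse chatter*, in which infinitely many impacts emerge from a resting contact. Friction can produce reverse chatter [20], and Várkonyi [25] observed it numerically with two sliding contacts. We know of no counterpart of Ballard's theorem for several frictional unilateral contacts coupled through the mass matrix, even for small friction.

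The difficulty is the loss of symmetry stressed in [6]. In the energy balance for the difference of two motions, friction contributes the product of a normal force difference and a tangential velocity difference. This term has no sign. The energy does not control it, because the number of impacts is unbounded.

We therefore carry out the perturbation argument in the space of measures. We show that a dissipative contact system answers a disturbance with contact forces whose total variation is at most a constant times that of the disturbance. The constant is independent of the loads, which may have very different orders of magnitude at different contacts. The troublesome friction term can then be absorbed.

### 1.1 Dynamics with impacts and Coulomb friction

Let $q$ range over an open set $\mathcal Q\subset\mathbb R^n$. The finite set of contacts is split into bilateral ones, $\mathcal I_b$, and unilateral ones, $\mathcal I_u$. Contact $i$ has a gap function $h_i(q)$, a friction coefficient $\mu_i\ge0$, and a matrix of tangential directions $H_i(q)\in\mathbb R^{n\times n_i}$. Here $n_i=0,1,2$ for a frictionless, planar or spatial contact. Its normal and tangential velocities are
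$$u_i=\nabla h_i(q)^Tv,\qquad w_i=H_i(q)^Tv .$$
We put $\operatorname{Sgn}(w)=\{w/|w|\}$ for $w\neq0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball.

We use Moreau's formulation [19]. A *motion* on $[0,T)$ consists of a right-continuous velocity $v$, the position $q(t)=q(0)+\int_0^tv$, and measures $d\lambda_i,d\tau_i$ on $(0,T)$. The velocity and the measures have finite variation up to each $T'<T$, and

$$M(q)\,dv+F(q,v,t)\,dt=\sum_i\big(\nabla h_i(q)\,d\lambda_i+H_i(q)\,d\tau_i\big),\tag{1a}$$
$$d\tau_i=-\mu_is_i\,|d\lambda_i|\quad\text{for a Borel function } s_i(t)\in\operatorname{Sgn}(w_i(t)),\tag{1b}$$
$$h_i(q)\ge0,\quad d\lambda_i\ge0,\quad h_i(q)\,d\lambda_i=0\qquad(i\in\mathcal I_u),\tag{1c}$$
$$h_i(q)=0\qquad(i\in\mathcal I_b),\tag{1d}$$
$$0\le u_i(t)+e_iu_i(t^-)\ \perp\ d\lambda_i(\{t\})\ge0\quad\text{if } i\in\mathcal I_u,\ t>0,\ h_i(q(t))=0.\tag{1e}$$

Contact $i$ is *closed* if $h_i(q)=0$. A state $(q,v)$ is *admissible* if $q$ satisfies the constraints, $u_i=0$ at bilateral contacts, and $u_i\ge0$ at closed unilateral contacts. Every state along a motion is admissible.

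**Assumption 1** *The matrix $M(q)$ is symmetric positive definite. The maps $M,h_i,H_i$ are real analytic on $\mathcal Q$, and $F$ is real analytic on $\mathcal Q\times\mathbb R^n\times\mathbb R$. The restitution coefficients satisfy $0\le e_i\le e<1$.*

### 1.2 Statement of the results

For a set $\mathcal A$ of contacts, let $\bar J_{\mathcal A}$ collect the columns of $\nabla h_i$ and $H_i$ for $i\in\mathcal A$. Its Delassus matrix is $W_{\mathcal A}=\bar J_{\mathcal A}^TM^{-1}\bar J_{\mathcal A}$.

At an admissible state we define
$$\mathcal A=\{i:\ h_i=0,\ u_i=0\},\qquad \mathcal S=\{i\in\mathcal A:\ n_i\geq 1,\ w_i=0\}.$$
Let $J$ collect the $\nabla h_i$ for $i\in\mathcal A$, and the $H_i$ for $i\in\mathcal S$ only. Put $A=J^TM^{-1}J$.

**Theorem 1 (Local well-posedness)** *For all $p\in\mathbb N$, $\kappa\ge1$ and $e\in[0,1)$ there is a number $\mu_*(p,\kappa,e)>0$ with the following property. Let Assumption 1 hold. Consider an admissible initial state at which $A$ is positive definite, has size at most $p$, and*
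$$\lambda_{\max}(W_{\mathcal A})\le\kappa\,\lambda_{\min}(A),\qquad \max_{i\in\mathcal A}\mu_i\le\mu_*(p,\kappa,e).$$
*Then a $C^\infty$ motion starts from this state. Every motion that starts from this state coincides with it on some interval $[0,T]$, $T>0$.*

If all contacts slide, as in [6], the rank condition only asks that the constraint gradients be independent.

**Theorem 2 (Maximal motions)** *Let Assumption 1 hold. Suppose that, at every configuration satisfying the constraints, the matrix $W$ of the set of closed contacts is positive definite, with size at most $p$ and condition number at most $\kappa$. Let $\max_i\mu_i\le\mu_*(p,\kappa,e)$. Then for each admissible initial state:*

- *(i) There is a motion on an interval $[0,T_{\max})$ of which every other motion from this state is a restriction. The contact forces are unique as well.*
- *(ii) If $T_{\max}<\infty$, then $(q,v)$ does not remain in a compact subset of $\mathcal Q\times\mathbb R^n$.*
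- *(iii) No impact increases the kinetic energy.*

The value of $\mu_*$ produced by the proof is much smaller than the bounds of [6], and we do not offer it as a design value. Some reduction is unavoidable. Section 3.4 gives a system that satisfies the criterion of [6] and has a continuum of motions from one state.

**Organization:** Section 2 proves the total variation estimate. Section 3 applies it to friction, proves both theorems and gives the examples. Section 4 recapitulates. The tools from analysis are in the appendices.

### 1.3 Further notations

We write $|\cdot|$ for the Euclidean norm, the induced norms, and the variation of a measure. The symbol $|I|$ is the cardinality of an index set, and $y_I$, $A_{II'}$ are subvectors and submatrices.

Functions of locally bounded variation (BV) are taken right-continuous. We write $f^-$ for the left limit, $f^+=f$ and $\Delta f=f^+-f^-$. Likewise $\Delta\zeta$ is the mass of a measure $d\zeta$ at the instant considered. A relation between measures holds *off the atoms* if it holds outside the countable set of atoms of the measures involved.

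Positive constants $c,C$ depend only on $p,\kappa,e$. Constants $C_1$ may depend on the system and on the motions considered. All may change from line to line.

## 2 Dissipative contact systems

### 2.1 The total variation estimate

The following system will describe the difference of two motions in contact coordinates. The vector $y$ is the velocity difference, $dz$ is the force difference, $g$ collects the normal loads of the reference motion, and $d\xi$ is a disturbance.

**Definition 1** *A dissipative contact system of dimension $p$ on $(0,T]$ consists of a BV function $y$ and locally finite measures $d\zeta,d\xi$, with values in $\mathbb R^p$, such that*
$$dy=A(t)\,dz+d\xi,\qquad dz=d\zeta-g(t)\,dt,\tag{2}$$
*and the following conditions hold.*

- *(D0) The matrix $A$ is symmetric and $C^1$, with $\mathrm{Id}\preceq A\preceq\kappa\,\mathrm{Id}$. Each $g_i$ is $C^1$ and either positive or identically zero. For a suitable fixed numbering, $g_j\le2g_i$ whenever $j>i$. A continuous function $\beta$ satisfies $|\dot A|\le\beta$ and $|\dot g_i|\le\beta g_i$.*
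- *(D1) If $g_i>0$, then $y_i$ has a primitive $x_i\ge0$ with $x_i\,d\zeta_i=0$.*
- *(D2) Off the atoms, for every index set $I$,*
$$\sum_{i\in I}y_i\,d\zeta_i\le-\frac13\sum_{i\in I}|y_i||d\zeta_i|+2|y_I|\sum_{j\notin I}|dz_j| .$$
- *(D3) At each instant, $y_i^-\Delta\zeta_i\le0$ and $(y_i^++ey_i^-)\Delta\zeta_i\le0$ for all $i$.*

We introduce potential energies and amplitudes:
$$P_i=g_ix_i\quad(P_i=0\text{ if }g_i\equiv0),\qquad \alpha_i=(y_i^2+P_i)^{1/2},\qquad \alpha_I=\Big(\sum_{i\in I}\alpha_i^2\Big)^{1/2}.$$

**Proposition 1** *There is $\Gamma=\Gamma(p,\kappa,e)\ge1$ such that every dissipative contact system of dimension at most $p$ admits a BV function $V$ with $0\le V\le\Gamma\max_i\alpha_i$ and*
$$dV+\sum_i|dz_i|\le\Gamma\,|d\xi|+\beta V\,dt .\tag{3}$$

It is essential that $\Gamma$ does not depend on $g$. We prove the proposition by estimating each subsystem and then combining the estimates. Arguments over all subsystems are familiar from the Skorokhod problem [5].

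### 2.2 Analysis of one subsystem

For the subsystem with indices in $I$, the other forces count as disturbances. Put
$$d\eta_I=|d\xi|+\sum_{j\notin I}|dz_j| .$$

**Lemma 1** *There is $B=B(p,\kappa,e)\ge1$ such that each nonempty $I$ admits a BV function $R_I$ with $B^{-1}\alpha_I\le R_I\le B\alpha_I$ and*
$$dR_I\le-c\sum_{i\in I}\frac{\alpha_i^-}{\alpha_I^-}\,|dz_i|+C\,d\eta_I+\beta R_I\,dt,\tag{4}$$
*where $0/0$ is read as $1$.*

**Proof:** We restrict all vectors and sums to $I$, and write $A,\alpha,d\eta$ for $A_{II},\alpha_I,d\eta_I$. Then $dy=A\,dz+d\tilde\xi$ with $|d\tilde\xi|\le C\,d\eta$. By (D1), $|y_i^-|=\alpha_i^-$ almost everywhere for $|d\zeta_i|$.

*Step 1: the energy.* As in the frictionless theory [2], consider
$$E=\tfrac12y^TA^{-1}y+\sum_iP_i ,$$
which lies between $\alpha^2/(2\kappa)$ and $\alpha^2$. We have $\dot P_i\le g_iy_i+\beta P_i$, and the terms $g_iy_i$ cancel in $dE$. Hence (D2) gives, off the atoms,
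$$dE\le-\tfrac13\sum_i\alpha_i|d\zeta_i|+C\alpha\,d\eta+\beta E\,dt.\tag{5}$$

At an atom, $\Delta E=\frac12(y^++y^-)^T(\Delta\zeta+A^{-1}\Delta\tilde\xi)$. Put $e'=(1+e)/2$ and use
$$\frac{y^++y^-}2=\frac{y^++e'y^-}{1+e'}-\frac{1-e'}{2(1+e')}\,\Delta y .$$
By (D3), $(y_i^++e'y_i^-)\Delta\zeta_i\le-(e'-e)\alpha_i^-|\Delta\zeta_i|$. Also $\Delta y^T\Delta\zeta\ge|\Delta\zeta|^2-C|\Delta\zeta|\Delta\eta$. Young's inequality then yields
$$\Delta E\le-c\sum_i\alpha_i^-|\Delta\zeta_i|-c|\Delta\zeta|^2+C(\alpha^-+\Delta\eta)\Delta\eta.\tag{6}$$

*Step 2: a correction that decreases during free flight.* Inequality (5) does not control the part $g\,dt$ of $dz$. To control it we use the map $Z$ of Lemma 2 in Appendix B. For $\Lambda\in(0,1]$ and $\epsilon>0$, evaluate $Z$ at $(y,\pi,A)$ with $\pi_i=\Lambda P_i+\epsilon$. Let $a_i=(y_i^2+\pi_i)^{1/2}$ and $G=(\partial_yZ)A$, as in that lemma.

Let $g^{[k]}$ be obtained from $g$ by setting the entries of index less than $k$ to zero. If $g_k>0$, then $|g^{[k]}|\le Cg_k$ by (D0). Lemma 2(i) gives
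$$\frac{(g^{[k]})^TGg}{g_k}=\frac{(g^{[k]})^TGg^{[k]}}{g_k}+\frac{(g^{[k]})^TG(g-g^{[k]})}{g_k}\ge c\,g_ka_k-C\sum_{j<k}g_ja_j .$$
Define $\ell=\sum_{k:\,g_k>0}\delta^kg^{[k]}/g_k$. For $\delta=\delta(p,\kappa)>0$ small enough,
$$\ell^TGg\ge c\sum_ig_ia_i,\qquad|\ell|\le C,\qquad|\dot\ell|\le C\beta .$$

Let $\psi=\ell^TZ$. By the chain rule and Lemma 2, off the atoms,
$$d\psi\le-c\sum_ig_ia_i\,dt+C\Lambda\sum_ig_i|y_i|\,dt+C\sum_ia_i|d\zeta_i|+C|a|\,d\eta+C\beta|a|^2dt .$$
The constants do not depend on $\Lambda$ or $\epsilon$. Since $|y_i|\le a_i$, we can fix $\Lambda=\Lambda(p,\kappa)$ so that half of the first term absorbs the second. At an atom only $y$ jumps, and Taylor's formula gives
$$\Delta\psi\le C\sum_ia_i^-|\Delta\zeta_i|+C|a^-|\Delta\eta+C|\Delta y|^2 .$$

Now let $\epsilon\to0$. Since $\partial_\pi Z$ is bounded, $\psi$ converges uniformly. We keep the name $\psi$ for the limit. By (T3) of Appendix A, it is BV and satisfies the limiting inequalities, in which $\sqrt\Lambda\,\alpha_i\le a_i\le\alpha_i$. Thus $|\psi|\le C\alpha^2$. Off the atoms and at the atoms, respectively,
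$$d\psi\le-c\sum_ig_i\alpha_i\,dt+C\sum_i\alpha_i|d\zeta_i|+C\alpha\,d\eta+C\beta\alpha^2dt,$$
$$\Delta\psi\le C\sum_i\alpha_i^-|\Delta\zeta_i|+C|\Delta\zeta|^2+C(\alpha^-+\Delta\eta)\Delta\eta .$$

Put $L=E+\delta'\psi$ with $\delta'=\delta'(p,\kappa,e)>0$ small. Then $c\alpha^2\le L\le C\alpha^2$. Using (5), (6) and $|dz_i|\le|d\zeta_i|+g_i\,dt$, we obtain
$$dL\le-c\sum_i\alpha_i|dz_i|+C\alpha\,d\eta+2\beta L\,dt\quad\text{off the atoms},\tag{7}$$
$$\Delta L\le-c\sum_i\alpha_i^-|\Delta z_i|-c|\Delta z|^2+C(\alpha^-+\Delta\eta)\Delta\eta.\tag{8}$$

*Step 3: the square root.* Let $R=\sqrt L$, and consider first an atom. From (8) and $L^+\ge0$,
$$R^++|\Delta z|\le C(\alpha^-+\Delta\eta).$$
If $\alpha^-\le\Delta\eta$, this already implies (4) at the atom. Otherwise $R^++R^-$ lies between $c\alpha^-$ and $C\alpha^-$, and (4) follows on dividing (8) by $R^++R^-$.

Next let $R_\epsilon=\sqrt{L+\epsilon}$. Off the atoms, (7) gives
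$$dR_\epsilon\le-c\sum_i\frac{\alpha_i}{R_\epsilon}|dz_i|+C\,d\eta+\beta R\,dt .$$
At the atoms, $\Delta R_\epsilon\le\max(\Delta R,0)\le C\Delta\eta$ and $\Delta R_\epsilon\to\Delta R$. Integrate over an interval, let $\epsilon\to0$, and apply Fatou's lemma and (T3). This shows that $R$ is BV and proves (4), except that the negative term is missing on the non-atomic part of $\{\alpha=0\}$.

On that set $y=0$, so $dy=0$ by (T2). Hence $|dz|\le C\,d\eta$ there, and the missing term can be inserted by increasing $C$. ■

### 2.3 Combination of the subsystems

**Proof of Proposition 1:** We may take the dimension to be $p$. Let $K=2B^2$ and
$$V_k=\min_{|I|\ge k}K^{-|I|}R_I,\qquad 1\le k\le p .$$
At each instant, let $I_k$ be the first set, in a fixed enumeration, that attains the minimum for the left limits. Put $I_0=\emptyset$.

On the Borel set $\{I_k=I\}$ we have $dV_k\le K^{-|I|}dR_I$. Indeed, there is equality off the atoms by (T2), and the inequality at an atom follows from the definition of a minimum. Therefore
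$$dV_k\le-c\sum_{j\in I_k}\frac{\alpha_j^-}{\alpha_{I_k}^-}|dz_j|+C\sum_{j\notin I_k}|dz_j|+C|d\xi|+\beta V_k\,dt.\tag{9}$$

Fix an instant and an index $j$. In this paragraph all quantities are left limits. Let $k$ be the largest integer with $j\notin I_k$; then $0\le k<p$. Put $I'=I_k\cup\{j\}$. If $k\ge1$, then $I'$ competes in $V_k$, so $R_{I'}\ge KR_{I_k}$ and $\alpha_{I'}\ge2\alpha_{I_k}$. The last inequality is trivial for $k=0$. As $\alpha_{I'}\le\alpha_{I_k}+\alpha_j$, it follows that $\alpha_{I'}\le2\alpha_j$. The set $I'$ also competes in $V_{k+1}$, so $R_{I_{k+1}}\le K^{p-1}R_{I'}$. Hence
$$\alpha_{I_{k+1}}\le K^p\alpha_j .$$

Consequently, the coefficient of $|dz_j|$ in the bound (9) for $dV_l$ is

- at most $C$ for $l\le k$,
- at most $-cK^{-p}$ for $l=k+1$,
- at most $0$ for $l>k+1$.

Take $V=\sum_{l=1}^pN^lV_l$ with $N=N(p,\kappa,e)$ large. The total coefficient of each $|dz_j|$ is then at most $-1$, which proves (3). ■

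## 3 Systems with Coulomb friction

We set
$$\mu_*(p,\kappa,e)=\min\Big\{\frac1{12\,\kappa\,\Gamma(p,3\kappa,e)},\ \frac{1-e}{3\kappa}\Big\},\tag{10}$$
and write $\mu$ for the largest friction coefficient concerned.

Sections 3.1 and 3.2 prove Theorem 1. Along any motion, the contacts outside $\mathcal A$ are open for small $t>0$, so we discard them. If none is left, (1) is an ordinary differential equation and the theorem is classical. Otherwise, multiplying (1a) by a constant, we may assume that at the initial state
$$\lambda_{\min}(A)=2,\qquad\lambda_{\max}(W_{\mathcal A})\le2\kappa.\tag{11}$$

### 3.1 Construction of a smooth motion

**Proposition 2** *Under the hypotheses of Theorem 1 there is a $C^\infty$ motion $(q^*,v^*)$ on some interval $[0,T]$, with smooth normal forces $d\lambda_i=\lambda_i^*dt$, such that:*

- *(i) For unilateral $i\in\mathcal A$ we have $u_i^*\ge0$. Either $\lambda_i^*\equiv0$, or $h_i(q^*)\equiv0$ and $\lambda_i^*$ is $t^{k_i}$ times a positive smooth function, for an integer $k_i\ge0$.*
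- *(ii) For $i\in\mathcal S$ there are a smooth unit vector $o_i$ and smooth functions $\rho_i\ge0$, $\sigma_i\in[0,1]$ with*
$$w_i^*=\rho_io_i,\qquad s_i^*=\sigma_io_i,\qquad\rho_i(1-\sigma_i)=0 .$$

**Proof:** *Step 1: the contact laws as an equation.* Let $f=((\lambda_i)_{i\in\mathcal A},(\tau_i)_{i\in\mathcal S})$. Let $\Pi(f,\cdot)$ be the Euclidean projection onto the product of the following sets: $\mathbb R$ for a bilateral normal component, $\mathbb R_+$ for a unilateral one, and the ball of radius $\mu_i|\lambda_i|$ for a tangential block. Then
$$|\Pi(f,x)-\Pi(f',x')|\le|x-x'|+\mu|f-f'|.\tag{12}$$

For $r>0$ and a vector $U$ of contact velocities, put $\mathrm{Res}_r=f-\Pi(f,f-rU)$. The equation $\mathrm{Res}_r=0$ says that $U_i=0$ at bilateral normals, that $0\le U_i\perp\lambda_i\ge0$ at unilateral normals, and that Coulomb's law holds in each tangential block.

Adding the variational inequalities of two such projections gives
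$$(\mathrm{Res}_r/r-\mathrm{Res}_{r'}/r')^T(\mathrm{Res}_r-\mathrm{Res}_{r'})\le0.$$
By the Cauchy–Schwarz inequality, this implies the standard bounds
$$|\mathrm{Res}_r|\le|\mathrm{Res}_{r'}|\le(r'/r)|\mathrm{Res}_r|\qquad(r\le r').\tag{13}$$

Order the ring of formal series $\mathbb R[[t]]$ by the sign of the lowest nonzero coefficient. If $x$ is a nonzero vector of series, then $|x|$ and $x/|x|$ are again series, as one sees by factoring out the lowest power of $t$. So $\Pi$ maps series to series. The statements above are first-order statements about real closed fields. They therefore hold in the field of real Puiseux series, and in particular in $\mathbb R[[t]]$.

*Step 2: a formal solution.* Given a vector of series $f$, the equations
$$\dot q=v,\qquad M\dot v+F=Jf-\sum_{i\in\mathcal A\setminus\mathcal S,\ n_i\ge1}\mu_i|\lambda_i|H_i\frac{w_i}{|w_i|}\tag{14}$$
have a unique formal solution with the given initial state. As $J^Tv$ vanishes at $t=0$, $U[f]=J(q)^Tv/t$ is a vector of series. We seek $f$ with $\mathrm{Res}_r=0$ for $U=U[f]$. By (13), the order in $t$ of this residual does not depend on the real number $r>0$.

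Suppose that the residual of $f$ is $O(t^k)$; for $k=0$ this holds for any $f$. Take $r=(k+1)/(2\kappa)$. For a real vector $b$, put $f_b=f+bt^k$.

Compare the solutions of (14) for $f_b$ and $f_{b'}$. The positions differ by $O(t^{k+2})$, the velocities by $O(t^{k+1})$, and
$$U[f_b]-U[f_{b'}]=\frac{t^k}{k+1}\big(A(b-b')+\varepsilon\big)+O(t^{k+1}),\qquad|\varepsilon|\le2\kappa\mu|b-b'| .$$
Here $A$ is taken at the initial state. The vector $\varepsilon$ comes from the sum in (14), and is bounded by means of (11).

By (12), we can write
$$\Pi(f_b,f_b-rU[f_b])=f+\Theta(b)t^k+O(t^{k+1}),$$
and $\Theta$ is Lipschitz with constant at most
$$|\mathrm{Id}-A/(2\kappa)|+2\mu\le1-1/\kappa+2\mu<1 .$$
For the fixed point $b$ of $\Theta$, the residual of $f_b$ is $O(t^{k+1})$. Induction on $k$ produces a series $\hat f$ with zero residual. We mark the associated series with hats.

*Step 3: a smooth solution.* For $i\in\mathcal S$, put $\hat\rho_i=|\hat w_i|$, and define $\hat o_i,\hat\sigma_i$ as follows.

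- If $\hat w_i\ne0$, take $\hat o_i=\hat w_i/|\hat w_i|$ and $\hat\sigma_i=1$.
- If $\hat w_i=0$ and $\hat\tau_i\ne0$, take $\hat o_i=-\hat\tau_i/|\hat\tau_i|$ and $\hat\sigma_i=|\hat\tau_i|/(\mu_i|\hat\lambda_i|)$. This quotient lies in $[0,1]$, so it is a power series.
- If both vanish, take $\hat\sigma_i=0$ and any constant unit vector $\hat o_i$.

Let $\varsigma_i=\pm1$ satisfy $|\hat\lambda_i|=\varsigma_i\hat\lambda_i$. Our series solve the analytic system made of (14), with $|\lambda_i|$ replaced by $\varsigma_i\lambda_i$, and of
$$|o_i|^2=1,\qquad w_i=\rho_io_i,\qquad\tau_i=-\mu_i\varsigma_i\lambda_i\sigma_io_i\qquad(i\in\mathcal S).$$
The series of the quantities $\varsigma_i\lambda_i,\ u_i,\ \rho_i,\ \sigma_i,\ 1-\sigma_i$ are nonnegative. For each one that is zero, add to the system the equation that this quantity vanishes.

Lemma 3 in Appendix C gives a smooth solution of the enlarged system with the same Taylor series. Each listed quantity then vanishes identically, or is a power of $t$ times a positive smooth function for small $t$. The formal relations $\hat u_i\hat\lambda_i=0$ and $\hat\rho_i(1-\hat\sigma_i)=0$ persist, since one factor of each is zero. Finally $h_i(q^*)=\int_0^tu_i^*$. So (1), (i) and (ii) hold. ■

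### 3.2 Comparison with an arbitrary motion

**Proof of Theorem 1:** Let $(q,v)$ be any motion from the same state. We work on $[0,T]$ with $T$ small. Put
$$d\nu=dt+\sum_i|d\lambda_i|,\qquad D(t)=\sup_{[0,t]}\big(|q-q^*|+|v-v^*|\big).$$
Then $|dv|\le C_1d\nu$, and $\nu((0,T])\to0$ as $T\to0$.

*Step 1: the difference of the motions.* For $i\in\mathcal S$, complete $o_i(t)$ to a smooth orthogonal matrix $O_i(t)$ with first column $o_i$. Let $J(t,q)$ be $J(q)$ with each $H_i$ replaced by $H_iO_i(t)$. Put
$$J^*=J(t,q^*),\qquad A(t)=J^{*T}M(q^*)^{-1}J^*,\qquad y=J(t,q)^Tv-J^{*T}v^* .$$
By (11), for small $T$ we have $\mathrm{Id}\preceq A(t)\preceq3\kappa\,\mathrm{Id}$ and $|W_{\mathcal A}(q^*)|\le3\kappa$.

Split the difference of the friction forces as
$$d\tau_i-\tau_i^*dt=-\mu_i|\lambda_i^*|(s_i-s_i^*)\,dt-\mu_is_i\big(|d\lambda_i|-|\lambda_i^*|dt\big).\tag{15}$$
Let $dz^0$ have normal components $d\lambda_i-\lambda_i^*dt$ for $i\in\mathcal A$, and tangential blocks $-\mu_i|\lambda_i^*|O_i^T(s_i-s_i^*)\,dt$ for $i\in\mathcal S$. Put
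$$dm=\sum_j|dz_j^0|,\qquad m(t)=\int_{(0,t]}dm .$$

The variations of the last terms in (15) add up to at most $\mu\,dm$. For a frictional contact $i\notin\mathcal S$, the slip velocities stay away from zero, so $|s_i-s_i^*|\le C_1D$. Subtracting the equations of motion therefore gives
$$|d(v-v^*)|\le C_1\,dm+C_1D\,d\nu .$$
For small $T$ it follows that
$$D(t)\le C_1m(t).\tag{16}$$
Since $dy=J^{*T}d(v-v^*)+O(D)\,d\nu$, the same subtraction gives
$$dy=A\,dz^0+d\xi^0,\qquad|d\xi^0|\le3\kappa\mu\,dm+C_1m(t)\,d\nu.\tag{17}$$
We shall prove that $m=0$.

*Step 2: a dissipative contact system.* Following [2], we treat the loads according to their order of vanishing. Fix an integer $\gamma\ge0$.

For a unilateral normal component put $d\zeta_i=d\lambda_i$. Put $g_i=\lambda_i^*$ if $\lambda_i^*\not\equiv0$ and $k_i\le\gamma$, and $g_i=0$ otherwise. For all other components put $d\zeta_j=dz_j^0$ and $g_j=0$. Then (2) holds with
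$$dz=dz^0+\chi\,dt,\qquad d\xi=d\xi^0-A\chi\,dt,$$
where $\chi$ collects the omitted unilateral loads. We have $\chi=O(t^{\gamma+1})$, and $\chi=0$ once $\gamma$ is at least all the $k_i$.

We check Definition 1, with $3\kappa$ in place of $\kappa$.

(D0) Number the nonzero loads by increasing $k_i$, and for equal $k_i$ by decreasing leading coefficient. Then $g_j\le2g_i$ for $j>i$ if $T$ is small, independently of $\gamma$. We can take $\beta=\gamma/t+\beta_0$ with a constant $\beta_0\geq0$.

(D1) If $g_i>0$, then $u_i^*=0$, and $x_i=h_i(q)$ is the required primitive.

(D3) At bilateral normals $y_i=0$. Tangential components of $d\zeta$ have no atoms. At a unilateral normal with $\Delta\lambda_i>0$ we have $u_i^-\le0$ and $u_i^+=-e_iu_i^-$. Thus $y_i^-=u_i^--u_i^*\le0$ and
$$y_i^++ey_i^-=(e-e_i)u_i^--(1+e)u_i^*\le0 .$$

(D2) A component with $y_j\,d\zeta_j\le0$ satisfies its share of the inequality. This covers bilateral normals, and planar friction by monotonicity of $\operatorname{Sgn}$. It also covers unilateral normals. Indeed, if $h_i(q(t))=0$ and $v$ is continuous at $t>0$, then $u_i(t)=0$, so $y_i\,d\lambda_i=-u_i^*d\lambda_i\le0$ off the atoms.

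It remains to consider a spatial friction block. Use coordinates $1,2$ in the frame $O_i$ and drop the contact index. Up to a common nonnegative factor, the density of $d\zeta$ is $\zeta'=(\sigma-s_1,-s_2)$. Also $y=(|w|s_1-\rho,\ |w|s_2)$. As $\rho\sigma=\rho$,
$$y_2\zeta_2'=-|w|s_2^2\le0,\qquad y_1\zeta_1'=|w|s_1(\sigma-s_1)-\rho(1-s_1).$$
Only the case $y_1\zeta_1'>0$ needs attention. Then $w\ne0$, $|s|=1$ and $0<s_1<\sigma\le1$. Hence
$$y_1\zeta_1'\le|w|s_1(1-s_1)\le\tfrac12|y_2\zeta_2'|,\qquad|\zeta_1'|\le1-s_1\le|\zeta_2'| .$$
If both components belong to $I$, the first bound gives
$$y_1\zeta_1'+y_2\zeta_2'\le-\tfrac13\big(|y_1\zeta_1'|+|y_2\zeta_2'|\big).$$
If only the first belongs to $I$, the second bound gives
$$y_1\zeta_1'\le-\tfrac13|y_1\zeta_1'|+\tfrac43|y_1||\zeta_2'| .$$
Summing over the blocks proves (D2).

*Step 3: behaviour at $t=0$.* Let $V$ be given by Proposition 1. We claim that
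$$V(t)\le C_1m(t).\tag{18}$$
By (16), $|y|\le C_1m$. Suppose $P_i(t)>0$, and let $t_0\ge0$ be the last zero of $x_i$ before $t$. Then $d\lambda_i=0$ on $(t_0,t]$. Since $g_i$ is comparable to $t^{k_i}$,
$$(t-t_0)g_i(t)\le C_1\int_{t_0}^tg_i\le C_1m(t).$$
Also $x_i(t)\le C_1(t-t_0)m(t)$. So $P_i(t)\le C_1m(t)^2$, and (18) follows.

*Step 4: absorption.* Let $\Gamma=\Gamma(p,3\kappa,e)$. By (10), $3\kappa\mu\Gamma\le\frac14$. Choose $T$ so that $\Gamma C_1\nu((0,T])\le\frac14$, with $C_1$ the constant of (17). This choice does not depend on $\gamma$.

Suppose that $\int_{(0,T]}t^{-\gamma}dm<\infty$, as is the case for $\gamma=0$. For $\epsilon>0$, let
$$\omega(t)=\frac{\exp(-\beta_0t)}{t^{\gamma}(t+\epsilon)} .$$
Then $\dot\omega\le-\beta\omega$, and $X=\int_{(0,T]}\omega\,dm$ is finite. Since $\omega$ decreases,
$$\omega(t)m(t)\le\int_{(0,t]}\omega\,dm\le X .$$
In particular, (18) shows that $\omega(t)V(t)\to0$ as $t\to0$.

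Multiply (3) by $\omega$, integrate over $(t,T]$, and let $t\to0$. With (17) this gives
$$X\le\tfrac14X+\tfrac14X+C\int_0^T\omega|\chi|\,dt,$$
and therefore
$$X\le2C\int_0^Tt^{-\gamma-1}|\chi|\,dt.\tag{19}$$
The right side is finite and independent of $\epsilon$. Letting $\epsilon\to0$, we find $\int_{(0,T]}t^{-\gamma-1}dm<\infty$.

By induction, (19) holds for every $\gamma$. For large $\gamma$ we have $\chi=0$, so $m=0$. By (16) and (15), the two motions and their contact forces coincide on $[0,T]$. ■

**Remark 1** The proof uses only two properties of the impact law: $|\Delta\tau_i|\le\mu_i|\Delta\lambda_i|$, and $u_i^+\le-eu_i^-$ whenever a unilateral contact carries an impulse. The uniqueness part of Theorem 1 thus holds for every impact law with these properties.

### 3.3 Impacts and maximal motions

**Proof of Theorem 2:** *The impact problem.* Fix a configuration and a velocity $v^-$. Let $f$ collect the normal and tangential impulses at all closed contacts, and define $\bar J$, $W$ and $\Pi$ for these contacts. Then $v^+=v^-+M^{-1}\bar Jf$, and the contact laws read
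$$f=\Pi\big(f,\ f-r(Wf+b)\big).$$
Here $b$ is $\bar J^Tv^-$ with each unilateral normal component multiplied by $1+e_i$. For $r=1/\lambda_{\max}(W)$, inequality (12) shows that the right side is a contraction in $f$, with constant at most $1-1/\kappa+\mu$. So $v^+$ exists and is unique. If $u_i^-\le0$ at the closed unilateral contacts, the resulting state is admissible.

*(i)* By eigenvalue interlacing, Theorem 1 applies at every admissible state and every initial time. Suppose that two motions agree before an instant $t_1>0$ at which both are defined. They have the same $q(t_1)$ and $v(t_1^-)$, hence the same $v(t_1)$. By Theorem 1 they agree somewhat beyond $t_1$. The same holds for $t_1=0$.

So any two motions from the initial state agree on their common interval, and the union of all of them is the maximal motion. The forces are determined by (1a), since the directions of the closed contacts are independent.

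*(ii)* Suppose that $T_{\max}<\infty$ and that $(q,v)$ stays in a compact set. Then $q$ has a limit $q_1\in\mathcal Q$. Shortly before $T_{\max}$, only contacts closed at $q_1$ carry force.

By independence, there is a smooth vector field $N(q)$ near $q_1$ with $N^T\nabla h_i=1$ for the unilateral ones among these contacts, and orthogonal to all their other normal and tangential directions. Then
$$d(N^TMv)=\sum_{i\in\mathcal I_u}d\lambda_i+O(1)\,dt .$$
So the unilateral normal forces, and with them their friction forces, have finite mass up to $T_{\max}$.

Let $d\lambda_b$ collect the bilateral normal forces, and let $W$ be the Delassus matrix of the contacts closed at $q_1$. Differentiating $u_i=0$ for $i\in\mathcal I_b$ gives
$$\lambda_{\min}(W)\,|d\lambda_b|\le\mu\,\lambda_{\max}(W)\,|d\lambda_b|+\text{a finite measure}.$$
Near $q_1$ we have $\mu\lambda_{\max}(W)\le\frac12\lambda_{\min}(W)$, so $d\lambda_b$ has finite variation too.

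Hence $v$ has finite variation on $[0,T_{\max})$. Its limit satisfies $u_i^-\le0$ at the closed unilateral contacts. Solving the impact problem and applying Theorem 1 extends the motion, a contradiction.

*(iii)* The jump of the kinetic energy is
$$\sum_iu_i^+\Delta\lambda_i+\sum_i(w_i^+)^T\Delta\tau_i-\tfrac12f^TWf .$$
The second sum is nonpositive. At a unilateral contact, $u_i^+\Delta\lambda_i=\frac{e_i}{1+e_i}\Delta u_i\Delta\lambda_i$ and $\Delta u_i\Delta\lambda_i\ge0$. At a bilateral one, $u_i^\pm=0$. Moreover
$$\sum_i\Delta u_i\Delta\lambda_i=f^TWf-\sum_i\Delta w_i^T\Delta\tau_i\le(1+\mu\kappa)f^TWf .$$
By (10), $\frac e{1+e}(1+\mu\kappa)\le\frac12$. So the jump is nonpositive. ■

### 3.4 Examples

Analyticity cannot be weakened to $C^\infty$ regularity, even for $\mu=0$ [2, 7, 22]. We now examine the restitution and rank hypotheses.

**Two sliding contacts with reverse chatter.** Take $q=(x_1,x_2,x_3,x_4)$, $M=\mathrm{Id}$, a constant $F=(F_1,F_2,0,0)$, and two unilateral contacts with
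$$h_1=x_1,\qquad h_2=x_2,\qquad w_1=\dot x_3-\dot x_2,\qquad w_2=\dot x_4+\dot x_1 .$$
Both have friction $\mu$ and restitution $e$. The matrix $W$ is positive definite, with condition number less than $7$. Start from $q=0$, $v=(0,0,1,1)$. For a short time both contacts slide, and
$$d\dot x_1=-F_1dt+d\lambda_1-\mu\,d\lambda_2,\qquad d\dot x_2=-F_2dt+d\lambda_2+\mu\,d\lambda_1 .$$
The criterion of [6, Proposition 13] reads $\mu<1$ for this system. The following is an exact, rigid instance of the behaviour simulated in [25].

**Proposition 3** *Let $0<e\le1$ and $\mu>(1-e)/(1+e)$. There are constants $F_1,F_2>0$ for which a continuum of motions starts from this state, no two of which agree near $t=0$.*

**Proof:** We seek gaps with $x_i(\sigma t)=\sigma^2x_i(t)$, $i=1,2$, for some $\sigma>1$. For $k\in\mathbb Z$, contact 2 is hit at time $\sigma^k$ with speed $\sigma^kU_2$, and contact 1 at time $\theta\sigma^k$ with speed $\sigma^kU_1$. Here $\theta=1+\varphi(\sigma-1)$, with $\varphi>0$ small.

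Consider a flight of gap $i$ that lasts a time $l_i$, starts with speed $eU_i$ and ends with speed $\sigma U_i$. Suppose that it receives a velocity jump $j_i$ after a fraction $\varphi_i$ of its duration. The conditions on its final velocity and position are
$$F_il_i=(e+\sigma)U_i+j_i,\qquad(\sigma-e)U_i=j_i(1-2\varphi_i).\tag{20}$$
For $x_2$ on $[1,\sigma]$ and $x_1$ on $[\theta,\sigma\theta]$,
$$j_2=\mu(1+e)U_1,\quad\varphi_2=\varphi,\qquad j_1=-\mu(1+e)\sigma U_2,\quad\varphi_1=(1-\varphi)/\theta .$$
The second equations in (20) have a nonzero solution $(U_1,U_2)$ when
$$(\sigma-e)^2-\mu^2(1+e)^2\sigma(1-2\varphi)(2\varphi_1-1)=0 .$$
For $\varphi=0$, the left side is negative at $\sigma=1$ and positive for large $\sigma$. So for small $\varphi>0$ it has a root in a fixed compact subinterval of $(1,\infty)$. Take $U_2=1$. Then $U_1$ stays between two positive constants. Define $F_1,F_2$ by the first equations in (20).

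Clearly $F_2>0$. As $\varphi\to0$, $F_1l_1/U_1\to2e$, so $F_1>0$ for small $\varphi$. Since $j_1<0$, the gap $x_1$ is concave, hence positive, during its flight. The gap $x_2$ is concave on each side of $\theta$, and
$$x_2(\theta)=(\theta-1)\big(eU_2-\varphi F_2l_2/2\big)>0$$
for small $\varphi$. So $x_2$ is positive during its flight too.

The impulses near $t=0$ form convergent geometric series. With $d\dot x_3=-\mu\,d\lambda_1$ and $d\dot x_4=-\mu\,d\lambda_2$, we obtain a motion on a short interval. For $1\le b<\sigma$, the gaps $b^2x_i(t/b)$ give further motions, with different impact times. ■

Thus any bound valid in Theorem 1 satisfies $\mu_*(4,7,e)\le(1-e)/(1+e)$ for $0<e<1$. For elastic impacts, uniqueness can fail at every positive friction coefficient.

**A particle in a groove.** This is a form of the classical wedging effect. A unit mass in $\mathbb R^3$ is subject to $q_1\ge0$ and $q_2\ge0$, with $w_1=(v_2,v_3)$, $w_2=(v_1,v_3)$ and friction $0<\mu<1$ on both walls. It starts at rest at the origin, under the applied force
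$$\big(-1,\ -1,\ 2\mu/\sqrt{1-\mu^2}\big).$$
It may stay at rest, with $\lambda_i=1/(1-\mu^2)$ and $s_i=(\mu,\sqrt{1-\mu^2})$. It may also slide along the groove, with $\lambda_i=1$ and
$$\ddot q_3=2\mu/\sqrt{1-\mu^2}-2\mu>0 .$$
The two normals are orthogonal, and $\mu$ is arbitrarily small. So when contacts can stick, independence of the normals alone does not give uniqueness.

## 4 Recapitulation

For analytic data, independent contact directions and restitution less than one, small Coulomb friction preserves the well-posedness of the motion, in two and in three dimensions. Along such a motion, every instant is followed by an interval on which the motion is $C^\infty$. Reverse chatter is thus excluded as a consequence of the equations.

Smallness of friction plays two roles. The condition $\mu<1/(2\kappa)$, of the same nature as the bounds of [6], solves the impact problem and produces a smooth motion. The stronger condition (10) excludes all other motions. Proposition 3 shows that the two thresholds really differ: the second must depend on the restitution coefficient, which does not appear in the contact problem. The best value of $\mu_*$, and the classification of the redundant systems whose motion is unique, are not determined here.

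## A Some tools on functions of bounded variation

We use the following facts on an interval; see [1, Chapter 3] for the first two.

**(T1)** If $f$ is BV and $\phi$ is $C^1$ near the closure of its range, then $\phi(f)$ is BV, and $d\phi(f)=\phi'(f)\,df$ off the atoms.

**(T2)** If $f$ is BV, the non-atomic part of $df$ vanishes on $\{f=0\}$.

**(T3)** Let $f$ be right-continuous and real-valued, and let $d\rho$ be a locally finite measure. If $f(t)-f(t')\le\rho((t',t])$ whenever $t'<t$, then $f$ is BV and $df\le d\rho$. Indeed, $f$ minus a primitive of $d\rho$ is nonincreasing.

## B A convex function adapted to the Delassus matrix

The construction below adapts the convex function of Graf and Dereziński from many-body scattering theory [11, 12]. We add the parameters $\pi$ and integrate over all scales.

**Lemma 2** *There is a smooth map $Z(y,\pi,A)\in\mathbb R^p$, defined for $y\in\mathbb R^p$, $\pi\in(0,\infty)^p$ and symmetric $A$ with $\mathrm{Id}\preceq A\preceq\kappa\,\mathrm{Id}$, with the following properties. Put $a_i=(y_i^2+\pi_i)^{1/2}$ and $G=(\partial_yZ)A$. Then:*

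- *(i) $G$ is symmetric, $G\succeq c\operatorname{diag}(a_i)$, and the $i$-th column of $G$ has norm at most $Ca_i$.*
- *(ii) $|Z|+|\partial_AZ|\le C|a|^2$ and $|\partial_\pi Z|+|\partial_y^2Z|\le C$.*

*The constants depend only on $p$ and $\kappa$.*

**Proof:** Write $y=Az$. For $I\subset\{1,\dots,p\}$ put
$$E_I=\tfrac12y_I^TA_{II}^{-1}y_I+\sum_{i\in I}\pi_i,\qquad S_I=A-A_{\cdot I}A_{II}^{-1}A_{I\cdot}\ ,$$
with $E_\emptyset=0$ and $S_\emptyset=A$. Then $|a_I|^2/(2\kappa)\le E_I\le|a_I|^2$. The rows and columns of $S_I$ with index in $I$ vanish. The number $z^TS_Iz$ is the minimum of $z^TAz$ over $z_I$, so $S_I\succeq\operatorname{diag}(1_{i\notin I})$.

Let $\mathfrak m$ be the maximum function of $2^p$ variables $X_I$, convolved with a smooth probability density supported in $[-\frac12,\frac12]^{2^p}$. It is smooth and convex, and its derivatives of each positive order are bounded. Its first derivatives $\mathfrak m_I$ are nonnegative and sum to one. Call $I$ *active* at $X$ if $X_I\ge\max X-1$. Near $X$, the function $\mathfrak m$ depends only on the active variables.

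Let $K=2\kappa+3$. For $r>0$ put
$$X_I=K^{|I|}-E_I/r^2,\qquad\Phi_r=\tfrac12z^TAz+r^2\mathfrak m(X),\qquad Y_r=\nabla_z\Phi_r .$$
Since $\sum_I\mathfrak m_I=1$, we have
$$Y_r=y-\sum_I\mathfrak m_I\,A_{\cdot I}A_{II}^{-1}y_I=\sum_I\mathfrak m_IS_Iz,\tag{21}$$
$$\nabla_z^2\Phi_r=\sum_I\mathfrak m_IS_I+r^{-2}\sum_{I,I'}\mathfrak m_{II'}(S_Iz)(S_{I'}z)^T.\tag{22}$$

Let $I$ be active. Comparison with $\emptyset$ gives $E_I\le K^{|I|}r^2$. For $i\notin I$, comparison with $I\cup\{i\}$ gives $E_{I\cup\{i\}}\ge(K-2)K^{|I|}r^2$, while $E_{I\cup\{i\}}\le2\kappa E_I+a_i^2$. With $K_1=(2\kappa K^p)^{1/2}$, we conclude that for every active $I$,
$$i\in I\ \Rightarrow\ a_i\le K_1r,\qquad\qquad i\notin I\ \Rightarrow\ a_i\ge r.\tag{23}$$

In particular $Y_r=y$ for $r<\min_i a_i/K_1$, and $Y_r=0$ for $r>\max_i a_i$. Hence
$$Z=\int_0^\infty Y_r\,dr$$
is a smooth function of $(y,\pi,A)$, and may be differentiated under the integral sign.

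By (21), $Y_r=y-r\phi(y/r,\pi/r^2,A)$ for a fixed smooth map $\phi$. Locally $\phi$ involves only coordinates that belong to active sets, and these are bounded by (23). So $\phi$ and its derivatives up to order two are bounded. It follows that
$$|Y_r-y|+|\partial_AY_r|\le Cr,\qquad|\partial_yY_r|\le C,\qquad|\partial_\pi Y_r|+|\partial_y^2Y_r|\le C/r .$$
Integration over $r\le\max_i a_i$ gives the first bound in (ii).

If $r$ lies in none of the intervals $[a_i/K_1,a_i]$, then (23) leaves only one active set. In that case $Y_r$ is locally linear in $y$ and independent of $\pi$. Therefore $|\partial_\pi Z|+|\partial_y^2Z|\le Cp\log K_1$, which completes (ii).

Finally, $G=\int_0^\infty\nabla_z^2\Phi_r\,dr$, and the integrand is symmetric and bounded. By (22) and (23), its $i$-th column vanishes for $r>a_i$. By the convexity of $\mathfrak m$ and (23), it dominates $\operatorname{diag}(1_{a_i>K_1r})$. Integration gives (i). ■

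## C Formal solutions of analytic differential-algebraic systems

The series of Section 3.1 need not converge [9]. We use instead the following known result.

**Theorem 3 (Kuznetsov [14]; see also [15])** *Let $\Phi$ be a $C^\infty$ map from a neighbourhood of the origin of $\mathbb R\times\mathbb R^N$ to $\mathbb R^N$, and let $k\in\mathbb N$. If $t^k\dot x=\Phi(t,x)$ has a formal solution $\hat x\in t\,\mathbb R[[t]]^N$, then it has a $C^\infty$ solution on some interval $[0,T]$ whose Taylor series at $0$ is $\hat x$.*

We need a version for implicit, possibly overdetermined systems.

**Lemma 3** *Let $\hat x\in\mathbb R[[t]]^N$ formally solve finitely many equations $\mathcal F(t,x,\dot x)=0$, with $\mathcal F$ analytic near $(0,\hat x(0),\hat x'(0))$. Then the system has a $C^\infty$ solution on some interval $[0,T]$ with Taylor series $\hat x$.*

**Proof:** Add $\dot x$ to the unknowns and translate. We may then assume that $\hat x(0)=0$ and that the system is
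$$L(t,x)\dot x=b(t,x),$$
with $L$ rectangular and $L,b$ analytic. We use induction on the number $N$ of unknowns in such a system. The case $N=0$ is trivial.

*Case 1: some nonzero analytic germ $\phi$ satisfies $\phi(t,\hat x)=0$.* Not all $x$-derivatives of $\phi$ vanish along $\hat x$. Replacing $\phi$ by a suitable derivative, we may assume in addition that $\partial_x\phi(t,\hat x)$ is nonzero, of order $k$ in $t$.

Let $X$ be the Taylor polynomial of $\hat x$ of degree $k+1$. Put $x=X+t^{k+1}\xi$, so that $\hat\xi(0)=0$. Then
$$\phi(t,x)=\phi(t,X)+t^{k+1}\partial_x\phi(t,X)\,\xi+t^{2k+2}R(t,\xi),$$
where $R$ is analytic and $\partial_x\phi(t,X)$ has order $k$. Substituting $\hat\xi$ shows that $\phi(t,X)=O(t^{2k+2})$.

Thus $t^{-2k-1}\phi$ is analytic in $(t,\xi)$, vanishes at the origin, and has a nonzero $\xi$-gradient there. Its zero set is an analytic graph over $t$ and $N-1$ of the coordinates, and $\hat\xi$ lies on this graph. Restricting the system to the graph gives a system of the same form, with $N-1$ unknowns and a formal solution. The induction hypothesis applies.

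*Case 2: there is no such germ.* Then every minor of $(L\ \ b)$ that vanishes along $\hat x$ vanishes identically. Along $\hat x$, the matrices $L$ and $(L\ \ b)$ have the same rank $r$ over the field of formal Laurent series. If $r=0$, the system is trivial, and Borel's lemma provides a smooth function with Taylor series $\hat x$.

Otherwise choose an $r\times r$ minor $\delta(t,x)$ of $L$ that is nonzero along $\hat x$, of order $k$ in $t$. Where $\delta\ne0$, the system is equivalent to the corresponding $r$ rows. After splitting $x=(x_1,x_2)\in\mathbb R^r\times\mathbb R^{N-r}$, these read
$$\delta(t,x)\,\dot x_1=b_1(t,x,\dot x_2),$$
with $b_1$ analytic.

By Borel's lemma, choose a smooth $x_2(t)$ with Taylor series $\hat x_2$. Put $x_1=X+t^{k+1}\xi$, with $X$ the Taylor polynomial of $\hat x_1$ of degree $k+1$. Then $\delta$ becomes $t^k$ times a smooth function that does not vanish at the origin. The equations take the form $t^{2k+1}\dot\xi=\Phi(t,\xi)$, and Theorem 3 applies.

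Along the resulting solution, $\delta\ne0$ for small $t>0$. So all the original equations hold there, and at $t=0$ by continuity. ■
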